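\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}

\newcounter{global}
\theoremstyle{definition}
\newtheorem{definition}[global]{Definition}
\theoremstyle{plain}
\newtheorem{theorem}[global]{Theorem}
\newtheorem{lemma}[global]{Lemma}
\newtheorem{corollary}[global]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\I}{\Rightarrow}
\newcommand{\nr}{\mathrm{nr}}
\newcommand{\mn}{\mathrm{mn}}
\newcommand{\Mod}{\mathrm{Mod}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Sp}{\binom{n}{\lfloor n/2\rfloor}}

\begin{document}

\title{On the largest non-redundant and minimal sets\\ of graded attribute implications}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many formulas a non-redundant or a minimal set of graded attribute implications over $n$ attributes can contain. For each fixed finite residuated lattice and each hedge, we determine the maximum for non-redundant sets up to a factor $1+O(1/n)$. It is a sum of widths of direct powers of lattices selected by the hedge. If the hedge is globalization or the degrees form a chain, both maxima are $1+O(1/n)$ times the width of the lattice of all graded sets of attributes. On chains with at least three degrees, the order of the error is exact for non-redundant sets under every hedge and for minimal sets under globalization. With two degrees, a minimal set obeys Sperner's bound with no error term, provided that its equivalent antecedents directly prove equally many attributes.
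\end{abstract}

\section{Introduction}\label{sec:intro}

A set of if-then rules can be economical in two senses. It is \emph{non-redundant} if none of its rules follows from the others, and \emph{minimal} if no equivalent set has fewer rules. For functional dependencies, Maier~\cite{Maier} showed how to pass from the first property to the second in polynomial time. Vychodil~\cite{Vy} did the same for \emph{graded attribute implications}
\[
  \bigl\{{}^{a_1\!}/y_1,\ldots,{}^{a_n\!}/y_n\bigr\} \I
  \bigl\{{}^{b_1\!}/y_1,\ldots,{}^{b_n\!}/y_n\bigr\},
\]
whose degrees come from a finite residuated lattice $\mathbf{L}$. The meaning of such rules depends on a linguistic hedge, which in his algorithm is globalization.

In this paper, we ask how many rules may be left after such a reduction. Fix $\mathbf{L}$ and a hedge. Let $\nr(n)$ and $\mn(n)$ be the greatest sizes of a non-redundant and of a minimal set of rules over $n$ attributes. Thus $\mn(n)$ is the number of rules that suffices to express every theory, and $\mn(n)\le\nr(n)$.

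The earlier work known to us concerns two degrees. There, $\mn(n)$ is the greatest size of a Guigues--Duquenne base~\cite{GuDu}. Demetrovics, Katona, Mikl\'os, and Thalheim~\cite{DKMT} studied $\nr(n)$ and placed it between roughly $(1+1/n^2)\Sp$ and $2^n-1$, see also~\cite{Miklos}. Their problem is tied to families in which no set is a union of others~\cite{Loo}. By a theorem of Kleitman~\cite{Kl}, such a family has at most $(1+O(1/\sqrt n))\Sp$ members, and a construction of Katona and Tarj\'an~\cite{KaTa} has $(1+\Omega(1/n))\Sp$ members. In the graded setting, the lattice of degrees need not be distributive or even ranked, and the hedge changes which rules follow from which. Experiments in~\cite{Vy2} suggest that hedges other than globalization can give smaller bases.

Writing $w$ for the size of a largest antichain, we prove for every finite $\mathbf{L}$ and every hedge that
\begin{align}
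  \nr(n)=\bigl(1+O(1/n)\bigr)\sum_{e} w\bigl((e\otimes L)^n\bigr),
  \label{eqn:main}
\end{align}
where $e$ runs through the idempotents that are join-prime among the fixed points of the hedge. The function $\mn$ has the same order of magnitude. If the hedge is globalization or $\mathbf{L}$ is a chain, both functions are $(1+O(1/n))\,w(L^n)$. In other cases, the hedge can change even the base of the exponential growth. The main step is a bound on families in a power of an arbitrary finite lattice in which no member is a meet of others.

We then examine whether the width can be exceeded. On chains with at least three degrees, it is exceeded by a factor $1+\Theta(1/n)$, by $\nr$ under every hedge and by $\mn$ under globalization. The minimal sets used for this have no bivalent counterpart. Namely, using the direct provability of~\cite{Vy}, we show that a minimal bivalent set has at most $\Sp$ rules whenever its equivalent antecedents directly prove equally many attributes.

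Section~\ref{sec:prelim} fixes the notation and states the results we quote. The new results are proved in Section~\ref{sec:results}.

\section{Preliminaries}\label{sec:prelim}

Throughout, $\mathbf{L}=\langle L,\wedge,\vee,\otimes,\rightarrow,0,1\rangle$ is a finite residuated lattice with $0\ne1$. That is, $L$ is a lattice with bounds $0$ and $1$, $\langle L,\otimes,1\rangle$ is a commutative monoid, and $a\otimes b\le c$ iff $a\le b\rightarrow c$. A \emph{hedge} is a map ${}^*\colon L\to L$ with $1^*=1$, $a^*\le a$, $(a\rightarrow b)^*\le a^*\rightarrow b^*$, and $a^{**}=a^*$. A hedge is monotone, and the set $L^*$ of its fixed points contains $0$ and $1$ and is closed under $\otimes$ and $\vee$. \emph{Globalization} is the hedge with $L^*=\{0,1\}$.

Let $Y$ be a set of $n$ attributes. The order $\subseteq$, intersections, and the operations $c\otimes A$ and $c\rightarrow A$ on $\mathbf{L}$-sets $A\in L^Y$ are pointwise. The greatest $\mathbf{L}$-set is $1_Y$. A \emph{formula} (a graded attribute implication) is an expression $A\I B$ with $A,B\in L^Y$, and a \emph{theory} is a set of formulas. Put $S(A,M)=\bigwedge_{y}(A(y)\rightarrow M(y))$. We call $M\in L^Y$ a \emph{model} of $A\I B$ if $S(A,M)^*\le S(B,M)$; otherwise $M$ \emph{violates} the formula. Since $S(A,M)^*$ is the greatest $c\in L^*$ with $c\otimes A\subseteq M$, being a model means that
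\begin{align}
  c\otimes A\subseteq M \text{ implies } c\otimes B\subseteq M
  \quad\text{for all } c\in L^*.
  \label{eqn:model}
\end{align}
By~\eqref{eqn:model}, the set $\Mod(T)$ of models of a theory $T$ contains $1_Y$ and is closed under intersections and under $M\mapsto c\rightarrow M$ for $c\in L^*$. The least model of $T$ containing $A$ is its \emph{closure} $[A]_T$.

Theories are \emph{equivalent} if they have the same models. A theory $T$ is \emph{non-redundant} if each $\varphi\in T$ is violated by a model of $T\setminus\{\varphi\}$, and \emph{minimal} if no equivalent theory is smaller. By the completeness theorem~\cite{BeVy}, these notions agree with those defined by provability in~\cite{Vy}.

Under globalization, we also use the following notions from~\cite{Vy}. The nonempty sets
\[
  \mathrm{E}_T(A)=\{C\I D\in T \mid [C]_T=[A]_T\}
\]
are the \emph{classes} of $T$, and they form a partition $\mathcal{E}_T$. A formula $A\I C$ is \emph{directly provable} if $C\subseteq[A]_{T\setminus\mathrm{E}_T(A)}$. We need two facts.
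\begin{itemize}
\item[(V1)] If $T$ is minimal and $A\I B$, $C\I D$ are distinct formulas of one class, then $A\I C$ is not directly provable \cite[Corollary 16]{Vy}.
\item[(V2)] Equivalent non-redundant theories have the same number of classes \cite[Corollary 6]{Vy}.
\end{itemize}

The \emph{width} $w(P)$ of a finite poset is the size of its largest antichain. We quote the following results, all of which can be found in~\cite{Engel}.
\begin{itemize}
\item[(S1)] If $P$ is not an antichain, then $w(P^n)=\Theta(|P|^n/\sqrt n)$, see~\cite{Alek}.
\item[(S2)] If $P$ is the chain $\{0,\ldots,q-1\}$, then the tuples with sum $\lfloor n(q-1)/2\rfloor$ form a largest antichain in $P^n$, see~\cite{BTK}.
\item[(S3)] The inclusion matrix between the $j$-element and the $(j+1)$-element subsets of $Y$ has full rank over $\mathbb{R}$, see~\cite{Gott}.
\end{itemize}
All asymptotic statements are for $n\to\infty$. Their constants may depend on the lattice and the hedge, but on nothing else.

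\section{Results}\label{sec:results}

Each formula of a non-redundant theory has a counterexample that satisfies all the other formulas. No such counterexample is an intersection of the remaining ones. We therefore begin with a problem about lattices.

\begin{definition}
Let $P$ be a finite lattice. A set $\F\subseteq P^n$ is \emph{independent} if no $X\in\F$ is the meet of a subset of $\F\setminus\{X\}$. The meet of the empty set is the top of $P^n$.
\end{definition}

Fix a finite lattice $P$ with $|P|\ge2$. In place of a rank function, we use the representation of least variance from the theory of the asymptotic width~\cite{Alek,Engel}. The following lemma belongs to that theory, and we include its short proof.

\begin{lemma}\label{le:flow}
There are a map $x\colon P\to\mathbb{R}$ and numbers $f(a,b)\ge0$, indexed by the pairs $a<b$, such that
\begin{itemize}
\item[\rm(i)] $x(b)-x(a)\ge1$ for all $a<b$;
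\item[\rm(ii)] if $f(a,b)>0$, then $x(b)-x(a)=1$ and $b$ covers $a$;
\item[\rm(iii)] $x(a)=\sum_{b<a}f(b,a)-\sum_{b>a}f(a,b)$ for all $a$, and $f$ is not identically zero.
\end{itemize}
\end{lemma}
\begin{proof}
Minimize $\frac12\sum_a x(a)^2$ subject to (i). The constraints are linear and feasible, so there are nonnegative Lagrange multipliers $f(a,b)$. Stationarity is the equation in (iii), and complementary slackness is the equation in (ii). If $a<c<b$, then $x(b)-x(a)\ge2$, which gives the rest of (ii). Finally, $f\ne0$ because $x\ne0$.
\end{proof}

For $X\in P^n$, put $h(X)=\sum_i x(X_i)$. We draw an \emph{arc} from $X$ to $X'$ if they differ in a single coordinate $i$, where $X_i<X_i'$ and $f(X_i,X'_i)>0$. This number is the \emph{weight} of the arc. Every arc is a covering pair and increases $h$ by $1$. Moreover, by (i),
\begin{align}
  |\{X\in P^n \mid h(X)\in J\}|\le w(P^n)
  \label{eqn:slab}
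\end{align}
for every half-open interval $J$ of length $1$, because the set is an antichain.

Let $\F\subseteq P^n$ be independent. Let $\C$ consist of the meets of all subsets of $\F$, and put $\D=\C\setminus\F$. For $X\in P^n\setminus\D$, let $X^+$ be the meet of all members of $\C$ strictly above $X$. Then $X^+\in\C$ and $X<X^+$. This is clear for $X\notin\C$, and for $X\in\F$ it follows from independence.

Call an arc \emph{inward} if it leads from $P^n\setminus\D$ to $\C$, and \emph{outward} if it leads from $\D$ to $P^n\setminus\C$. As we shall see, inward arcs are what allows $\F$ to be larger than an antichain. To control them, we associate three numbers with each $Q\in\C$:
\begin{itemize}
\item $t(Q)$ is the number of coordinates in which an arc enters $Q$ from $P^n\setminus\C$;
\item $a(Q)$ is the number of $X\in\F$ with $X^+=Q$ plus the number of outward arcs whose head $X$ satisfies $X^+=Q$;
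\item $v(Q)$ is the number of $X\notin\C$ with $X^+=Q$ and $h(X)=h(Q)-3$.
\end{itemize}

\begin{lemma}\label{le:cubic}
Each point is the tail of at most one inward arc. Furthermore, each $Q\in\C$ satisfies
\[
  \binom{t(Q)}{3}\le v(Q)+t(Q)\,a(Q).
\]
\end{lemma}
\begin{proof}
If an inward arc leads from $X$ to $Q$, then $X<X^+\le Q$ and $Q$ covers $X$. Hence $Q=X^+$, which proves the first claim.

In each of the $t(Q)$ coordinates, choose one arc entering $Q$ from outside $\C$. For a set $I$ of these coordinates, let $Q_I$ result from $Q$ by lowering the coordinates in $I$ along the chosen arcs. Since arcs are covering pairs, the interval from $Q_I$ to $Q$ consists exactly of the points $Q_J$ with $J\subseteq I$. Consequently, for $I\neq\emptyset$:
\begin{align}
  \text{if } Q_I\notin\D \text{ and } Q_J\notin\C
  \text{ for all } \emptyset\ne J\subsetneq I, \text{ then } Q_I^+=Q.
  \label{eqn:first}
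\end{align}

Consider an inclusion-minimal nonempty $I$ with $Q_I\in\C$. By the choice of the arcs, $|I|\ge2$. If $Q_I\in\F$, then $Q_I^+=Q$ by~\eqref{eqn:first}. If $Q_I\in\D$, take $i\in I$. The arc from $Q_I$ to $Q_{I\setminus\{i\}}$ is outward, and $Q_{I\setminus\{i\}}^+=Q$ by~\eqref{eqn:first}. Thus there are at most $a(Q)$ such minimal sets, and each lies in at most $t(Q)$ three-element sets. If a three-element set $I$ contains none of them, then $Q_I$ is counted by $v(Q)$, again by~\eqref{eqn:first}.
\end{proof}

We can now prove the upper bound on which the paper rests.

\begin{theorem}\label{th:indep}
For each finite lattice $P$ with $|P|\ge2$, every independent set $\F\subseteq P^n$ satisfies $|\F|\le(1+O(1/n))\,w(P^n)$.
\end{theorem}
\begin{proof}
Put $W=w(P^n)$. We may assume that $n$ is large.

We first turn the weights into a flow in which almost every point sends out one unit. Let $g(X)=\sum_i\sum_{b>X_i}f(X_i,b)$ be the total weight of the arcs leaving $X$. Its average over $P^n$ is $3\beta n$ for a constant $\beta>0$. Call $X$ \emph{regular} if $g(X)\ge2\beta n$. By Hoeffding's inequality, the fraction of irregular points is exponentially small, so by (S1) their number is $O(W/n)$.

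Along each arc with tail $X$, send its weight divided by $\max(g(X),\beta n)$. There are constants $\kappa_1,\kappa_2>0$ such that each arc carries between $\kappa_1/n$ and $\kappa_2/n$. The outflow of every point is at most $1$, and that of a regular point is exactly $1$.

Let $\delta(X)$ be the outflow of $X$ minus its inflow. Always $\delta(X)=O(1)$. Suppose that $X$ is regular. By Lemma~\ref{le:flow}\,(iii), the arcs entering $X$ have total weight $g(X)+h(X)=O(n)$. Their tails $X'$ satisfy $g(X')=g(X)+O(1)\ge\beta n$, and so $1/g(X')=1/g(X)+O(1/n^2)$. Therefore
\[
  \delta(X)=-\frac{h(X)}{g(X)}+O(1/n).
\]
It follows that there is a constant $\gamma>0$ such that, for every sufficiently large constant $K$ and all regular $X$,
\begin{align}
  \delta(X)\ge\frac{\gamma|h(X)|}{n} \text{ if } h(X)<-K,
  \qquad
  \delta(X)\le-\frac{\gamma h(X)}{n} \text{ if } h(X)>K.
  \label{eqn:div}
\end{align}
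Put $\kappa=|P|\kappa_2$. Fix an integer $K\ge1$ so large that \eqref{eqn:div} holds, $\gamma K\ge\kappa_2$, and
\begin{align}
  \binom t3-\frac{\kappa}{\kappa_1}\,t^2\ge\frac{t^3}{12}
  \quad\text{for all } t>\gamma K/\kappa.
  \label{eqn:K}
\end{align}
By~\eqref{eqn:slab}, there are $O(W)$ points with $|h(X)|\le K$. The regular ones among them have $\delta(X)=O(1/n)$.

Next, we compute the outflow of $\F$. Let $\Phi_{\rm in}$ and $\Phi_{\rm out}$ be the total flows on the inward and on the outward arcs. The sum of $\delta$ over $\C$ is the flow leaving $\C$ minus the flow entering $\C$. Hence the outflows of the points of $\F$ add up to $\sum_{X\in\C}\delta(X)+\Phi_{\rm in}-\Phi_{\rm out}$, and
\begin{align}
  |\F|\le\sum_{X\in\C}\delta(X)+\Phi_{\rm in}-\Phi_{\rm out}+O(W/n).
  \label{eqn:balance}
\end{align}
We estimate the three terms using the sets
\[
  \mathcal{B}=\{X\notin\C \mid h(X)<-K\},
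  \qquad
  \mathcal{H}=\{Q\in\C \mid h(Q)>K\}.
\]

The sum of $\delta$ over all points with $h<0$ equals the outflow of the points with $-1\le h<0$. By~\eqref{eqn:slab}, it is at most $W$. To obtain the sum over $\C$, we add the members of $\C$ with $h\ge0$ and remove the non-members with $h<0$. Irregular points and points with $|h|\le K$ contribute $O(W/n)$ to the sums of both $|\delta|$ and $|h|/n$. Thus \eqref{eqn:div} gives
\[
  n\sum_{X\in\C}\delta(X)\le nW+O(W)-\gamma K|\mathcal{B}|-\gamma\sum_{Q\in\mathcal{H}}h(Q).
\]

An inward arc has its tail in $\F$, or in $\mathcal{B}$, or among the points with $|h|\le K$, or else it leads from outside $\C$ to some $Q\in\mathcal{H}$. At most $|P|\,t(Q)$ arcs of the last kind enter $Q$. By the first part of Lemma~\ref{le:cubic},
\[
  n\Phi_{\rm in}\le\kappa_2|\F|+\kappa_2|\mathcal{B}|+O(W)+\kappa\sum_{Q\in\mathcal{H}}t(Q).
\]
Each outward arc and each member of $\F$ is counted by exactly one $a(Q)$, so
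\[
  n\Phi_{\rm out}\ge\kappa_1\sum_{Q\in\mathcal{H}}a(Q)-\kappa_1|\F|.
\]
Substituting into~\eqref{eqn:balance} and using $\gamma K\ge\kappa_2$, we obtain
\begin{align}
  n|\F|\le nW+O(W)+O(|\F|)+
  \sum_{Q\in\mathcal{H}}\bigl(\kappa t(Q)-\kappa_1a(Q)-\gamma h(Q)\bigr).
  \label{eqn:last}
\end{align}

It remains to bound the last sum. If the summand of $Q$ is positive, then $a(Q)<\kappa t(Q)/\kappa_1$ and $t(Q)>\gamma h(Q)/\kappa>\gamma K/\kappa$. Lemma~\ref{le:cubic} and~\eqref{eqn:K} then give $v(Q)\ge t(Q)^3/12$. Hence the summand is at most
\[
  \kappa t(Q)\le\frac{12\kappa\,v(Q)}{t(Q)^2}
  \le\frac{12\kappa^3}{\gamma^2}\cdot\frac{v(Q)}{h(Q)^2}.
\]
A point $X$ is counted by at most one $v(Q)$, and in that case $h(Q)=h(X)+3$. By~\eqref{eqn:slab},
\[
  \sum_{Q\in\mathcal{H}}\frac{v(Q)}{h(Q)^2}\le W\sum_{j\ge K}\frac1{j^2}=O(W).
\]
Now \eqref{eqn:last} reads $(n-O(1))|\F|\le(n+O(1))W$, which proves the claim.
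\end{proof}

We return to theories. The hedge determines the lattices to which Theorem~\ref{th:indep} is to be applied.

\begin{definition}
A degree $e\in L^*$ is a \emph{prime} if $e\ne0$, $e\otimes e=e$, and for all $c,d\in L^*$, $e\le c\vee d$ implies $e\le c$ or $e\le d$. We denote the set of primes by $\Pi$. For $e\in\Pi$, we put $L_e=\{e\otimes a \mid a\in L\}$, ordered as in $L$.
\end{definition}

By adjointness and idempotency, $a\mapsto e\rightarrow a$ is an order isomorphism of $L_e$ onto $\{a\in L \mid e\rightarrow a=a\}$. The latter set contains $1$ and is closed under the meets of $L$. Hence $L_e$ is a lattice, and it has at least two elements, $0$ and $e$. If $c\ge e$, then $c\otimes e=e$, so $c\otimes a=a$ for all $a\in L_e$. In particular,
\begin{align}
  L_{e'}\subsetneq L_e \quad\text{for primes } e'<e.
  \label{eqn:smaller}
\end{align}

\begin{lemma}\label{le:upper}
If $T$ is non-redundant, then there are independent sets $\F_e\subseteq L_e^n$, for $e\in\Pi$, with $|T|=\sum_{e\in\Pi}|\F_e|$.
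\end{lemma}
\begin{proof}
For each $\varphi\in T$, choose $M_\varphi$ maximal among the models of $T\setminus\{\varphi\}$ that violate $\varphi$. Every intersection of sets $M_\psi$ with $\psi\ne\varphi$, including $1_Y$, is a model of $\varphi$. So the sets $M_\varphi$ are distinct and form an independent subset of $L^Y$.

Fix $M=M_\varphi$ and let $G=\{c\in L^* \mid c\rightarrow M=M\}$. This set contains $1$, is closed under $\otimes$, and is upward closed in $L^*$. Being finite, it has a least element $e$, which is idempotent. Also $e\ne0$, because $0\rightarrow M=1_Y\neq M$.

If $c\in L^*\setminus G$, then $c\rightarrow M$ is a model of $T\setminus\{\varphi\}$ strictly above $M$, and hence a model of $T$. For $c,d\in L^*\setminus G$, it follows that
\[
  (c\vee d)\rightarrow M=(c\rightarrow M)\cap(d\rightarrow M)
\]
is a model of $T$, so $c\vee d\notin G$. Thus $e$ is a prime, and all values of $M$ lie in $\{a \mid e\rightarrow a=a\}$. Now group the sets $M_\varphi$ by their primes and apply the isomorphisms above.
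\end{proof}

Applied to a single non-trivial formula, the lemma shows that $\Pi\ne\emptyset$. For lower bounds, the difficulty is that a formula brings along all its multiples in~\eqref{eqn:model}, and these may make other formulas redundant. The next assertion provides formulas whose multiples say nothing new.

\begin{lemma}\label{le:uv}
For each $e\in\Pi$, there are $u<u'$ in $L_e$ such that $c\otimes u=c\otimes u'$ for all $c\in L^*$ with $c\ngeq e$.
\end{lemma}
\begin{proof}
Let $m$ be the join of all such $c$. Since $e$ is a prime, $m\ngeq e$, and so $m\otimes e\ne e$. Let $u'$ be minimal among the elements $a\in L_e$ with $m\otimes a\ne a$, and put $u=m\otimes u'$. For $c\le m$, we have $c\otimes u'\in L_e$ and $c\otimes u'\le u<u'$. By minimality, $c\otimes u'=m\otimes c\otimes u'=c\otimes u$.
\end{proof}

For each prime $e$, fix such a pair. For $A\in L_e^Y$, let $\widehat A$ result from $A$ by replacing each value $u$ by $u'$. Take a largest antichain in $L_e^Y$, let $\mathcal{A}_e$ consist of its members that take the value $u$, and put
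\[
  T_e=\{A\I\widehat A \mid A\in\mathcal{A}_e\}.
\]
Then $|T_e|\ge w(L_e^n)-(|L_e|-1)^n$.

\begin{lemma}\label{le:lower}
Each theory $T_e$ is minimal. The theories $T_e$ for the maximal elements $e$ of $\Pi$ are pairwise disjoint, and their union is non-redundant.
\end{lemma}
\begin{proof}
Let $c\in L^*$. If $c\ge e$, then multiplication by $c$ changes neither $A$ nor $\widehat A$. Otherwise $c\otimes A=c\otimes\widehat A$. By~\eqref{eqn:model}, $M$ violates $A\I\widehat A$ iff $A\subseteq M$ and $\widehat A\nsubseteq M$.

Let $A\in\mathcal{A}_e$, and recall that $C\subseteq e\rightarrow A$ iff $e\otimes C\subseteq A$. Hence $e\rightarrow A$ violates $A\I\widehat A$. It violates no other formula of $T_e$, because $\mathcal{A}_e$ is an antichain. If $e'$ is a prime with $e\ngeq e'$, it violates no $C\I\widehat C\in T_{e'}$ either, because $e\otimes C=e\otimes\widehat C$. This proves the second claim.

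For the first, let $T$ be equivalent to $T_e$ and let $A\in\mathcal{A}_e$. Then $e\rightarrow A$ violates some $C\I D\in T$. That is, there is $c\in L^*$ such that
\[
  Z=c\otimes e\otimes C\subseteq A
  \quad\text{and}\quad
  c\otimes e\otimes D\nsubseteq A.
\]
The $\mathbf{L}$-set $(c\otimes e)\rightarrow Z$ contains $C$ but not $D$. It is therefore not a model of $T$, and so it violates some $B\I\widehat B\in T_e$. This means that $c\otimes B\subseteq Z$ and $c\otimes\widehat B\nsubseteq Z$, which forces $c\ge e$. Thus $B\subseteq Z=e\otimes C\subseteq A$. Since $\mathcal{A}_e$ is an antichain, $A=e\otimes C$. Hence distinct members of $\mathcal{A}_e$ yield distinct formulas of $T$, and $|T|\ge|T_e|$.
\end{proof}

Putting the bounds together, we obtain~\eqref{eqn:main}.

\begin{theorem}\label{th:main}
Let $\mathbf{L}$ be a finite residuated lattice with an arbitrary hedge, and let $q=\max_{e\in\Pi}|L_e|$. Then
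\begin{align*}
  \nr(n)&=\bigl(1+O(1/n)\bigr)\sum_{e\in\Pi}w(L_e^n),\\
  \nr(n)\ge\mn(n)&\ge\max_{e\in\Pi}w(L_e^n)-(q-1)^n.
\end{align*}
In particular, both $\nr(n)$ and $\mn(n)$ are $\Theta(q^n/\sqrt n)$.
\end{theorem}
\begin{proof}
The upper bound on $\nr(n)$ follows from Lemma~\ref{le:upper} and Theorem~\ref{th:indep}. By~\eqref{eqn:smaller}, a non-maximal prime contributes at most $(q-1)^n$ to the sum. So Lemma~\ref{le:lower} gives $\nr(n)\ge\sum_e w(L_e^n)-O((q-1)^n)$, as well as the lower bound on $\mn(n)$. By (S1), the sum and the maximum are $\Theta(q^n/\sqrt n)$, and the subtracted terms are exponentially smaller.
\end{proof}

\begin{corollary}\label{co:local}
If $1$ is a prime, in particular if the hedge is globalization or $\mathbf{L}$ is a chain, then both $\nr(n)$ and $\mn(n)$ are $(1+O(1/n))\,w(L^n)$.
\end{corollary}
\begin{proof}
We have $L_1=L$, and all the other $L_e$ are smaller by~\eqref{eqn:smaller}.
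\end{proof}

Thus, on a chain, neither the multiplication nor the hedge affects the leading term of the worst case. This is not so for other lattices.

\begin{example}\label{ex:bool}
Let $\mathbf{L}$ be the four-element Boolean algebra. Under globalization, both functions are $(1+O(1/n))\binom{2n}{n}$. Under the identity, the primes are the two atoms, and $\nr(n)=(2+O(1/n))\Sp$. In the latter case, a theory amounts to a pair of bivalent theories, one in each coordinate of $L=\{0,1\}^2$. Its minimal size is the larger of their minimal sizes, because their formulas can be paired arbitrarily and padded with trivial ones. Hence $\mn(n)=(1+O(1/n))\Sp$, so $\mn$ and $\nr$ need not be asymptotically equal.
\end{example}

The following assertion shows that the error term of Corollary~\ref{co:local} cannot be improved, even for minimal theories.

\begin{theorem}\label{th:sharp}
Let $\mathbf{L}$ be a chain with $q\ge3$ elements.
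\begin{itemize}
\item[\rm(i)] Under globalization, $\mn(n)=(1+\Theta(1/n))\,w(L^n)$.
\item[\rm(ii)] Under every hedge, $\nr(n)=(1+\Theta(1/n))\,w(L^n)$.
\end{itemize}
\end{theorem}
\begin{proof}
By Corollary~\ref{co:local}, only lower bounds are needed. Let $n\ge3$. In this proof, we number the degrees $0,\ldots,q-1$ and write $|A|$ for the sum of the values of $A$. Fix $z\in Y$, and write $\mathbf{L}$-sets as pairs $(X,t)$, where $t$ is the degree of $z$. Let $w_j$ be the number of $X\in L^{Y\setminus\{z\}}$ with $|X|=j$. Put
\[
  s=\lfloor n(q-1)/2\rfloor,\qquad \mu=(n-1)(q-1)/2,\qquad \sigma^2=(q^2-1)/12.
\]
By (S2), $W=w(L^n)$ equals $w_s+w_{s-1}+\cdots+w_{s-q+1}$.

We first compare the numbers $w_j$ near $\mu$. Fourier inversion gives
\[
  w_j=\frac1{2\pi}\int_{-\pi}^{\pi}\chi(\theta)^{n-1}\cos((j-\mu)\theta)\,d\theta,
  \qquad
  \chi(\theta)=\frac{\sin(q\theta/2)}{\sin(\theta/2)}.
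\]
Here $|\chi(\theta)|<q$ for $0<|\theta|\le\pi$, and $\chi(\theta)=q(1-\sigma^2\theta^2/2+O(\theta^4))$. For bounded $j-\mu$, Laplace's method gives $w_j\sim q^{n-1}/(\sigma\sqrt{2\pi n})\sim W/q$. Apply the same method to a difference of two such integrals, using $\cos a\theta-\cos b\theta=(b^2-a^2)\theta^2/2+O(\theta^4)$. For bounded $j-\mu$ and $k-\mu$, it yields
\begin{align}
  w_j-w_k=\bigl((j-k)(2\mu-j-k)+o(1)\bigr)\frac{W}{2q\sigma^2n}.
  \label{eqn:diff}
\end{align}
Note that $2s-2\mu$ is $q-1$ or $q-2$, and that it is $q-1$ when $q=3$. Hence $(j-k)(2\mu-j-k)\ge1$ when $k=s-q+1<j<s$, and also when $j=s-1$ and $k=s$. In both cases, $w_j-w_k=\Omega(W/n)$.

(i) Let $T$ consist of the formulas
\begin{align*}
  (X,0)&\I(X,1) &&\text{with } |X|=s-1,\\
  A&\I 1_Y &&\text{with } |A|=s+1 \text{ and } A(z)\ge1,
\end{align*}
where $1_Y$ still denotes the greatest $\mathbf{L}$-set. Then
\[
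  |T|=w_{s-1}+(w_s+\cdots+w_{s-q+2})=W+w_{s-1}-w_{s-q+1}=W+\Omega(W/n).
\]
The models of $T$ are $1_Y$, the sets $M$ with $M(z)=0$ and $|M|\le s-2$, and the sets $M$ with $M(z)\ge1$ and $|M|\le s$.

Let $T'$ be equivalent to $T$. Each antecedent $A$ of $T$ violates some $C\I D\in T'$. Then $C\subseteq A$, and no model lies between $C$ and $A$. If $A$ is of the first kind, all its proper subsets are models, so $C=A$. Suppose that $A$ is of the second kind and $C\ne A$. Then $C(z)=0$, for otherwise $C$ is a model. Raising $C(z)$ to $1$ must give $A$, for otherwise it gives a model inside $A$. So either $|C|=s\pm1$ and $A=C$, or $|C|=s$ and $A$ results from $C$ by raising $C(z)$ to $1$. In all cases $C$ determines $A$. Thus $|T'|\ge|T|$, and $T$ is minimal.

(ii) Apply Lemma~\ref{le:uv} to the greatest degree, which is a prime. By monotony of $\otimes$, we may assume $u'=u+1$. Put $r=s$ if $u\ge1$, and $r=s-1$ if $u=0$. Consider all pairs $(X,t)$ with
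\[
  |X|=r-t \text{ if } t\le u,\qquad |X|=r-t+1 \text{ if } t>u.
\]
Their number is $W+w_{s-u}-w_{s-q+1}$ if $u\ge1$, and $W+w_{s-1}-w_s$ if $u=0$. Discard the at most $q(q-1)^{n-1}$ pairs in which $X$ does not take the value $u$. There remain $W+\Omega(W/n)$ pairs.

For each of them, take the formula $(X,u)\I(X,u+1)$ if $t=u$, and $(X,t)\I(\widehat X,t)$ otherwise. As in Lemma~\ref{le:lower}, such a formula is violated exactly by the $\mathbf{L}$-sets that contain its antecedent but not its consequent. The only strict inclusions between antecedents are $(X,u)\subsetneq(X,u+1)$. Hence each antecedent violates its own formula and no other, and the theory is non-redundant.
\end{proof}

\begin{example}\label{ex:eight}
Let $L=\{0,0.5,1\}$ with globalization, and let $Y=\{x,y,z\}$. The width of $L^Y$ is $7$. After shortening the consequents, the construction in (i) gives the following minimal theory with $8$ formulas:
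\begin{align*}
  &\{x\}\I\{{}^{0.5\!}/z\}, &&\{y\}\I\{{}^{0.5\!}/z\}, &&\{{}^{0.5\!}/x,{}^{0.5\!}/y\}\I\{{}^{0.5\!}/z\},\\
  &\{x,z\}\I1_Y, &&\{y,z\}\I1_Y, &&\{{}^{0.5\!}/x,{}^{0.5\!}/y,z\}\I1_Y,\\
  &\{x,{}^{0.5\!}/y,{}^{0.5\!}/z\}\I1_Y, &&\{{}^{0.5\!}/x,y,{}^{0.5\!}/z\}\I1_Y.
\end{align*}
The last five formulas form the class with closure $1_Y$. Each of the other three forms a class by itself.
\end{example}

With two degrees, non-redundant theories can also exceed the width~\cite{DKMT}. We now show that minimal theories with classes like those of Example~\ref{ex:eight} cannot. From here on, $L=\{0,1\}$ and $\mathbf{L}$-sets are subsets of $Y$.

\begin{definition}
For a formula $\varphi=A\I B$ in $T$, the set $P_\varphi=[A]_{T\setminus\mathrm{E}_T(A)}$ of the attributes directly provable from $A$ is its \emph{direct closure}. A class of $T$ is \emph{balanced} if its antecedents have closure $Y$, or if the direct closures of its formulas all have the same size. We denote the number of the other classes by $b(T)$.
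\end{definition}

For a minimal theory, the direct closures are the pseudo-intents of~\cite{GuDu}. We derive from (V1) the known properties that we need.

\begin{lemma}\label{le:direct}
Let $T$ be a minimal bivalent theory. The sets $P_\varphi$ are distinct and are not models of $T$. The family $\mathcal{M}=\Mod(T)\cup\{P_\varphi \mid \varphi\in T\}$ is closed under intersections. For $\varphi=A\I B\in T$, every member of $\mathcal{M}$ other than $P_\varphi$ that contains $A$ contains $[A]_T$.
\end{lemma}
\begin{proof}
By (V1), $P_\varphi$ contains the antecedent of no other formula in the class of $\varphi$. Hence it is a model of $T\setminus\{\varphi\}$. It violates $\varphi$, since $B\subseteq P_\varphi$ would make $\varphi$ redundant. So $P_\varphi$ is the only member of $\mathcal{M}$ that violates $\varphi$, and the first claim follows.

The last claim is clear for models. Suppose $A\subseteq P_\psi$, where $\psi=C\I D$ differs from $\varphi$. Then $[A]_T\subseteq[C]_T$, and by (V1) the inclusion is strict. Hence $C\nsubseteq[A]_T$, and so $[A]_T\cap P_\psi$ is a model of $T$. As it contains $A$, we get $[A]_T\subseteq P_\psi$.

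Finally, suppose that the intersection of two distinct members of $\mathcal{M}$ violates $\varphi=A\I B$. Then both contain $A$, and one of them is $P_\varphi$. The other contains $[A]_T\supseteq P_\varphi$, so the intersection is $P_\varphi$.
\end{proof}

The next proof uses order-raising linear operators, a method from Sperner theory~\cite{Stanley,Engel}. The space on which the operator acts is modeled on the graded M\"obius algebra of a matroid, cf.~\cite{HuWa}.

\begin{theorem}\label{th:sperner}
Every minimal bivalent theory $T$ over $n$ attributes satisfies
\[
  |T|\le\Sp+b(T).
\]
The greatest size of a minimal bivalent theory with all classes balanced is exactly $\Sp$.
\end{theorem}
\begin{proof}
Let $\langle A\rangle$ be the least member of $\mathcal{M}$ containing $A$. For $X\in\mathcal{M}$, let $\rho(X)$ be the least size of a set $A$ with $\langle A\rangle=X$, and write $Xy=\langle X\cup\{y\}\rangle$. Clearly, $\rho(Xy)\le\rho(X)+1$.

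Let $R$ be the real vector space whose basis consists of the subsets of $Y$. Define $U\colon R\to R$ by $U(A)=\sum_{y\notin A}(A\cup\{y\})$. By (S3), the cokernel of $U$ has dimension $\Sp$. Let $V$ have a basis of vectors $\mathbf{e}_X$ for $X\in\mathcal{M}\setminus\{Y\}$, and put $\mathbf{e}_Y=0$. Define $\pi\colon R\to V$ and $U'\colon V\to V$ by
\[
  \pi(A)=
  \begin{cases}
    \mathbf{e}_{\langle A\rangle}, & \text{if } |A|=\rho(\langle A\rangle),\\
    0, & \text{otherwise,}
  \end{cases}
  \qquad
  U'(\mathbf{e}_X)=\sum_{y:\ \rho(Xy)=\rho(X)+1}\mathbf{e}_{Xy}.
\]
Then $\pi U=U'\pi$. Indeed, if $|A|=\rho(\langle A\rangle)$, the two sides applied to $A$ have the same summands. If $|A|>\rho(\langle A\rangle)$, then $|A|+1>\rho(\langle A\rangle y)$ for all $y$, and both sides vanish. Since $\pi$ is surjective,
\begin{align}
  \dim\ker U'=\dim\operatorname{coker}U'\le\dim\operatorname{coker}U=\Sp.
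  \label{eqn:ker}
\end{align}

Consider a class with $k$ formulas whose antecedents have closure $N$. Let $\mathcal{X}$ consist of $N$ and the $k$ direct closures. By Lemma~\ref{le:direct},
\begin{align}
  Xy=Ny \quad\text{for all } X\in\mathcal{X} \text{ and } y\notin X.
  \label{eqn:twins}
\end{align}
If $N=Y$, then the $k$ vectors of the direct closures lie in $\ker U'$.

Suppose $N\ne Y$, and let $r$ be the least value of $\rho$ on $\mathcal{X}$. Applying \eqref{eqn:twins} to a member attaining it, we get $\rho(N)\le r+1$ and $\rho(Ny)\le r+1$ for all $y$. Hence $U'(\mathbf{e}_X)=0$ for each $X\in\mathcal{X}$ with $\rho(X)>r$. For $X\in\mathcal{X}$ with $\rho(X)=r$, we have
\[
  U'(\mathbf{e}_X)=\varepsilon\,|N\setminus X|\,\mathbf{e}_N
  +\sum_{y\notin N:\ \rho(Ny)=r+1}\mathbf{e}_{Ny},
\]
where $\varepsilon=1$ if $\rho(N)=r+1$, and $\varepsilon=0$ otherwise. The sum does not depend on $X$. If the class is balanced, neither does the first term, because $\varepsilon=1$ implies that $X$ is a direct closure.

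So $U'$ maps the $(k+1)$-dimensional span of $\{\mathbf{e}_X \mid X\in\mathcal{X}\}$ to a space of dimension at most $2$, and at most $1$ if the class is balanced. The span thus meets $\ker U'$ in dimension at least $k-1$, and at least $k$ in the balanced case. The families $\mathcal{X}$ of distinct classes are disjoint. Summing over the classes gives $\dim\ker U'\ge|T|-b(T)$, and \eqref{eqn:ker} yields the inequality.

For the second claim, take the formulas $A\I Y$ with $|A|=\lfloor n/2\rfloor$. They form a single balanced class, and the theory is minimal by Lemma~\ref{le:lower}.
\end{proof}

As a consequence, the invariant $|\mathcal{E}_T|$ of~\cite{Vy} obeys Sperner's bound with no assumption on the classes.

\begin{corollary}
Every non-redundant bivalent theory $T$ over $n$ attributes satisfies $|\mathcal{E}_T|\le\Sp$.
\end{corollary}
\begin{proof}
By (V2), we may assume that $T$ is minimal. A class that is not balanced has at least two formulas, so $|\mathcal{E}_T|\le|T|-b(T)$.
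\end{proof}

\subsubsection*{Conclusion}

For all finite residuated lattices with hedges, we have determined the greatest size of a non-redundant theory up to a factor $1+O(1/n)$ and the order of magnitude of the greatest size of a minimal one. Under globalization and on chains, both are the width of $L^Y$ up to a factor $1+O(1/n)$. Three questions remain open. We have not determined the coefficients of $1/n$ in Theorem~\ref{th:sharp}. We have no general formula for the leading constant of $\mn(n)$ when several lattices $L_e$ share the greatest size. Finally, we do not know whether the term $b(T)$ can be dropped from Theorem~\ref{th:sperner}, that is, whether $\mn(n)=\Sp$ in the bivalent case.

\footnotesize
\begin{thebibliography}{99}

\bibitem{Alek}
V.~B. Alekseev, \emph{The number of monotone $k$-valued functions} (in Russian), Problemy Kibernetiki \textbf{28} (1974), 5--24.

\bibitem{BeVy}
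R.~Belohlavek and V.~Vychodil, \emph{Attribute dependencies for data with grades}, arXiv:1402.2071 (2014).

\bibitem{BTK}
N.~G. de Bruijn, C.~van Ebbenhorst Tengbergen, and D.~Kruyswijk, \emph{On the set of divisors of a number}, Nieuw Arch. Wiskunde (2) \textbf{23} (1951), 191--193.

\bibitem{DKMT}
J.~Demetrovics, G.~O.~H. Katona, D.~Mikl\'os, and B.~Thalheim, \emph{On the number of independent functional dependencies}, FoIKS 2006, Lecture Notes in Computer Science, vol. 3861, Springer, 2006, pp.~83--91.

\bibitem{Engel}
K.~Engel, \emph{Sperner Theory}, Cambridge University Press, 1997.

\bibitem{Gott}
D.~H. Gottlieb, \emph{A certain class of incidence matrices}, Proc. Amer. Math. Soc. \textbf{17} (1966), 1233--1237.

\bibitem{GuDu}
J.-L. Guigues and V.~Duquenne, \emph{Familles minimales d'implications informatives r\'esultant d'un tableau de donn\'ees binaires}, Math. Sci. Humaines \textbf{95} (1986), 5--18.

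\bibitem{HuWa}
J.~Huh and B.~Wang, \emph{Enumeration of points, lines, planes, etc.}, Acta Math. \textbf{218} (2017), 297--317.

\bibitem{KaTa}
G.~O.~H. Katona and T.~G. Tarj\'an, \emph{Extremal problems with excluded subgraphs in the $n$-cube}, Graph Theory, Lecture Notes in Mathematics, vol. 1018, Springer, 1983, pp.~84--93.

\bibitem{Kl}
D.~J. Kleitman, \emph{Extremal properties of collections of subsets containing no two sets and their union}, J. Combin. Theory Ser. A \textbf{20} (1976), 390--392.

\bibitem{Loo}
A.~Loo, \emph{Union-free families of subsets}, arXiv:1511.00170 (2015).

\bibitem{Maier}
D.~Maier, \emph{Minimum covers in the relational database model}, J. ACM \textbf{27} (1980), 664--674.

\bibitem{Miklos}
D.~Mikl\'os, \emph{Bounds on the number of independent dependencies}, talk at Algebra Across the Borders II, Szeged, 2012.

\bibitem{Stanley}
R.~P. Stanley, \emph{Weyl groups, the hard Lefschetz theorem, and the Sperner property}, SIAM J. Algebraic Discrete Methods \textbf{1} (1980), 168--184.

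\bibitem{Vy}
V.~Vychodil, \emph{On minimal sets of graded attribute implications}, arXiv:1405.7076 (2014).

\bibitem{Vy2}
V.~Vychodil, \emph{Computing sets of graded attribute implications with witnessed non-redundancy}, arXiv:1511.01640 (2015).

\end{thebibliography}

\end{document}
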